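# A Proof by One Reflection of the Convergence of the Proximal Point-Like Method for Updating Mass and Stiffness Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dai and Wang proved that their proximal point-like method for updating mass and stiffness matrices converges to a solution of a matrix linear variational inequality, provided that a solution exists and the parameters satisfy explicit bounds. We give a short, self-contained proof of this theorem. After completing a square, each iteration becomes a single nearest-point projection onto a fixed convex cone. The method then averages the current point with its image under a map that reflects in this cone, deletes one component and changes one sign. This map cannot increase distances, and convergence follows because a chord of a ball lies inside the ball. The proof covers every starting point and every relaxation factor in $(0,2)$. Examples show that neither solvability nor a restriction on the parameters can be omitted.

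**Key words:** model updating; proximal point method; matrix linear variational inequality; reflection; global convergence

## 0 Introduction

The frequencies and mode shapes predicted by a finite element model usually differ from those measured on the structure. Model updating [1] removes the discrepancy by changing the mass and stiffness matrices as little as possible. To remain physically meaningful, the new matrices should be symmetric, positive semidefinite and as sparse as the old ones.

Yuan [2] treated the stiffness matrix by a proximal point method. Dai and Wang [3] treated both matrices together. They passed to a matrix linear variational inequality (MLVI) and proved that their algorithm converges to a solution of it [3, Theorem 3]. The theorem assumes that the MLVI is solvable, that the relaxation factor lies in $[1,2)$, and that the other parameters satisfy condition (6) below.

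Their algorithm is a relaxed form of the primal-dual method of Chambolle and Pock [4], for which there are two standard routes to convergence. He and Yuan [5], Gu et al. [6] and Condat [7] regarded the method as a proximal point iteration in the metric of a block operator, and Bredies et al. [8] simplified this analysis for semidefinite metrics. On this route, which is also that of Ref. [3], one writes the step as a variational inequality or inclusion and checks that the block operator is symmetric and positive. One then combines the step with the monotonicity of the optimality system to obtain a descent estimate, and passes to the limit.

O'Connor and Vandenberghe [9] instead enlarged the space so that the method becomes Douglas–Rachford splitting; see also Moursi and Zinchenko [10]. This route uses an operator square root, a formula for the proximal map of a composition, and the convergence theorem for the splitting.

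Both routes are designed for a general convex objective. In model updating the objective is a squared distance, and we use this to shorten the argument. We treat the analytical model as one more coordinate of the point being projected. The objective, the proximal term and the constraints then merge into a single squared distance. Apart from checking the parameters, the only calculation is to complete this square. No monotone operator, proximal calculus or descent estimate is needed.

The closest earlier work is Ref. [9]. The idea of enlarging the space comes from there, and our iteration can be read as a Douglas–Rachford iteration. The shift of the multiplier that we use is the familiar one relating primal-dual methods to linearized augmented Lagrangian methods [4, 11]. The final compactness argument is due to Krasnosel'skii [12], Schaefer [13] and Edelstein [14], and we prove it in full. Our contribution is the reduction to one projection and the resulting proof. The convergence statement itself, including its slightly wider parameter range, also follows from the general theory [5–7].

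Throughout, $\mathbb S$ is the space of real symmetric $n\times n$ matrices and $\mathbb S_+$ is the cone of positive semidefinite ones. The Frobenius norm, spectral norm and Hadamard product are written $\|\cdot\|_F$, $\|\cdot\|_2$ and $\circ$. A map is *nonexpansive* if it does not increase distances.

Let $M_a,K_a\in\mathbb S$ be the analytical matrices. Let $X_e\in\mathbb R^{n\times m}$ and the diagonal matrix $\Lambda_e\in\mathbb R^{m\times m}$ hold the measured eigenvectors and eigenvalues. Let $T_M$ and $T_K$ be the zero-one matrices with ones exactly where $M_a$ and $K_a$, respectively, vanish. The updating problem is

$$
\begin{aligned}
&\min_{M,K\in\mathbb S_+}\ \tfrac12\|M-M_a\|_F^2+\tfrac12\|K-K_a\|_F^2\\
&\ \text{s.t.}\quad KX_e=MX_e\Lambda_e,\quad M\circ T_M=0,\quad K\circ T_K=0 .
\end{aligned}\tag{1}
$$

Section 1 recalls the algorithm and two elementary facts. Section 2 identifies an iteration with a projection, and Section 3 proves convergence. Section 4 examines the hypotheses, and Section 5 concludes.

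## 1 Preliminaries

### 1.1 The MLVI and the algorithm

Fix positive parameters $r_1,r_2,s,t_1,t_2$. Write $x=(M,K)$ for a point of $\mathcal X=\mathbb S\times\mathbb S$, with the Frobenius inner product, and put

$$a=(M_a,K_a),\qquad C=\mathbb S_+\times\mathbb S_+ .$$

Write $y=(\Delta,\Gamma_1,\Gamma_2)$ for a point of the multiplier space $\mathcal Y=\mathbb R^{m\times n}\times\mathbb R^{n\times n}\times\mathbb R^{n\times n}$, with the inner product whose norm is

$$\|y\|^2=s\|\Delta\|_F^2+t_1\|\Gamma_1\|_F^2+t_2\|\Gamma_2\|_F^2 .$$

Define the linear maps

$$Bx=\Big(\tfrac1s(KX_e-MX_e\Lambda_e)^{\rm T},\ \tfrac1{t_1}M\circ T_M,\ \tfrac1{t_2}K\circ T_K\Big),$$

$$E_1y=-\Delta^{\rm T}(X_e\Lambda_e)^{\rm T}+\Gamma_1^{\rm T}\circ T_M,\qquad E_2y=\Delta^{\rm T}X_e^{\rm T}+\Gamma_2^{\rm T}\circ T_K .$$

The weights cancel in $\langle y,Bx\rangle$, and $M,K,T_M,T_K$ are symmetric, so

$$\langle y,Bx\rangle=\langle E_1y,M\rangle+\langle E_2y,K\rangle. \tag{2}$$

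By Eq. (2), the MLVI [3, Eq. (16)] asks for $(x,y)\in C\times\mathcal Y$ such that

$$\langle x-a,z-x\rangle-\langle y,B(z-x)\rangle+\langle y'-y,Bx\rangle\ge0\qquad\forall (z,y')\in C\times\mathcal Y .$$

Since $y'$ is arbitrary, its solution set $\Omega^*$ consists of the pairs $(x,y)$ with

$$x\in C,\qquad Bx=0,\qquad \langle a-x,z-x\rangle+\langle y,B(z-x)\rangle\le0\quad\forall z\in C. \tag{3}$$

For such a pair, $x$ solves problem (1), as one sees by taking $z$ feasible. The method of Ref. [3], without its stopping test, is the following.

**Algorithm 1** Start from any $u^0=(x^0,y^0)\in\mathcal X\times\mathcal Y$. Given $u^k=(x^k,y^k)$ with $x^k=(M^k,K^k)$:

(1) Put $\tilde y^k=y^k-Bx^k$.

(2) Let $\tilde x^k$ be the pair of matrices in $\mathbb S_+$ nearest, in the Frobenius norm, to

$$\frac{r_1M^k+M_a+E_1(2\tilde y^k-y^k)}{r_1+1}\quad\text{and}\quad\frac{r_2K^k+K_a+E_2(2\tilde y^k-y^k)}{r_2+1}. \tag{4}$$

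(3) With $\tilde u^k=(\tilde x^k,\tilde y^k)$ and the relaxation factor $\gamma$, put

$$u^{k+1}=u^k+\gamma(\tilde u^k-u^k). \tag{5}$$

The parameter condition of Ref. [3] is

$$r_1>1+2\|X_e\Lambda_e\|_2^2,\qquad r_2>1+2\|X_e\|_2^2,\qquad s,t_1,t_2>1. \tag{6}$$

### 1.2 Reflections and averages

The next two lemmas are classical. Both are set in a finite-dimensional Euclidean space.

**Lemma 1** Let $P$ be the nearest-point map onto a nonempty closed convex set $D$. Then $q=Pw$ if and only if $q\in D$ and $\langle w-q,d-q\rangle\le0$ for all $d\in D$. The reflection $2P-I$ is nonexpansive.

**Proof** The first statement is the first-order condition for minimizing the convex function $\|w-\cdot\|^2$ on $D$. For the second, put $h=w-w'$ and $e=Pw-Pw'$. Adding the conditions for $w$ and $w'$, with $d=Pw'$ and $d=Pw$ respectively, gives $\langle h-e,e\rangle\ge0$. Hence $\|2e-h\|^2=\|h\|^2-4\langle h-e,e\rangle\le\|h\|^2$. ∎

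**Lemma 2** [12–14] Let $N$ be a nonexpansive map of the space into itself that has a fixed point. Let $0<\theta<1$ and $S=(1-\theta)I+\theta N$. Then every sequence with $v^{k+1}=Sv^k$ converges to a fixed point of $N$.

**Proof** Let $v^*$ be any fixed point. Both $v$ and $Nv$ lie in the closed ball with centre $v^*$ and radius $\|v-v^*\|$, and $Sv$ lies between them. A Euclidean ball is strictly convex, so $Sv$ is strictly closer to $v^*$ than $v$ is, unless $Nv=v$.

Thus $\|v^k-v^*\|$ decreases to a limit $\rho$, and $\{v^k\}$ has a cluster point $\bar v$. By continuity $S\bar v$ is a cluster point too. Both are at distance $\rho$ from $v^*$, so $N\bar v=\bar v$. We may therefore take $v^*=\bar v$, and then $\rho=0$. ∎

## 2 Equivalent Projection Formulation

For $x=(M,K)\in\mathcal X$, consider the quadratic form

$$|x|^2=r_1\|M\|_F^2+r_2\|K\|_F^2-\|Bx\|^2 .$$

The only property of the parameters that we use is

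$$|x|^2>0\qquad\text{for all }x\ne0. \tag{7}$$

This follows from condition (6) by the estimate also used in Ref. [3]. Indeed, $s,t_1,t_2>1$ gives

$$
\begin{aligned}
\|Bx\|^2&\le\|KX_e-MX_e\Lambda_e\|_F^2+\|M\|_F^2+\|K\|_F^2\\
&\le(1+2\|X_e\Lambda_e\|_2^2)\|M\|_F^2+(1+2\|X_e\|_2^2)\|K\|_F^2 .
\end{aligned}
$$

In Sections 2 and 3 we assume condition (7). Then $\mathcal V=\mathcal X\times\mathcal Y$ and $\mathcal W=\mathcal X\times\mathcal X\times\mathcal Y$ are Euclidean spaces with the norms

$$\|(x,p)\|_{\mathcal V}^2=|x|^2+\|p\|^2,\qquad \|(b,x,p)\|_{\mathcal W}^2=\|b\|^2+|x|^2+\|p\|^2 .$$

Let $P$ be the nearest-point map of $\mathcal W$ onto the closed convex cone

$$D=\{(z,z,Bz):z\in C\}.$$

**Lemma 3** The iterates of Algorithm 1 satisfy $P(a,x^k,\tilde y^k)=(\tilde x^k,\tilde x^k,B\tilde x^k)$.

**Proof** Write $\doteq$ for equality up to terms independent of $z=(M,K)$. Add the squared distances from $M$ and $K$ to the two matrices (4), with weights $r_1+1$ and $r_2+1$. By Eq. (2), $\tilde x^k$ is the minimizer over $z\in C$ of

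$$\|z-a\|^2+r_1\|M-M^k\|_F^2+r_2\|K-K^k\|_F^2-2\langle 2\tilde y^k-y^k,Bz\rangle .$$

By the definition of $|\cdot|$ and the relation $2\tilde y^k-y^k=\tilde y^k-Bx^k$, this equals

$$
\begin{aligned}
&\|z-a\|^2+|z-x^k|^2+\|Bz-Bx^k\|^2-2\langle\tilde y^k-Bx^k,Bz\rangle\\
&\qquad\doteq\|z-a\|^2+|z-x^k|^2+\|Bz-\tilde y^k\|^2 .
\end{aligned}
$$

The last expression is the squared distance in $\mathcal W$ from $(z,z,Bz)$ to $(a,x^k,\tilde y^k)$. ∎

## 3 Convergence of the Proximal Point-Like Method for MLVI

For $(x,p)\in\mathcal V$, write $P(a,x,p)=(\hat x,\hat x,B\hat x)$ and define

$$N(x,p)=(2\hat x-x,\ p-2B\hat x).$$

**Lemma 4** The map $N$ is nonexpansive on $\mathcal V$, and its set of fixed points is $\Omega^*$.

**Proof** The map $N$ is the composition

$$(x,p)\ \longmapsto\ (a,x,p)\ \overset{2P-I}{\longmapsto}\ (2\hat x-a,\ 2\hat x-x,\ 2B\hat x-p)\ \longmapsto\ (2\hat x-x,\ p-2B\hat x).$$

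The first arrow adjoins a constant, the second reflects, and the third deletes one component and changes a sign. None of them increases distances.

A point $(x,p)$ is fixed exactly when $\hat x=x$ and $Bx=0$. Equivalently, $x\in C$, $Bx=0$ and $P(a,x,p)=(x,x,Bx)$. Given the first two conditions, Lemma 1 turns the third into

$$\big\langle(a-x,\,0,\,p),\ (z-x,\,z-x,\,B(z-x))\big\rangle_{\mathcal W}\le0\qquad\forall z\in C .$$

These are the conditions (3) with $y=p$. ∎

**Theorem 1** Suppose that $\Omega^*\neq\emptyset$, that $0<\gamma<2$, and that the parameters satisfy condition (6), or more generally condition (7). Then, from every starting point, the sequence $\{u^k\}$ of Algorithm 1 converges to a point of $\Omega^*$.

**Proof** Put $v^k=(x^k,\tilde y^k)$. By Eq. (5),

$$x^{k+1}=x^k+\gamma(\tilde x^k-x^k),$$

$$\tilde y^{k+1}=(y^k-\gamma Bx^k)-Bx^{k+1}=\tilde y^k-\gamma B\tilde x^k .$$

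By Lemma 3, these two equations say that

$$v^{k+1}=\Big(1-\frac\gamma2\Big)v^k+\frac\gamma2Nv^k .$$

By Lemmas 2 and 4, $v^k$ converges to some $(x^*,y^*)\in\Omega^*$. Since $Bx^*=0$, we also have $y^k=\tilde y^k+Bx^k\to y^*$. ∎

**Remark 1** Theorem 1 contains Theorem 3 of Ref. [3], including the convergence of the multipliers. The iterates need not lie in $C\times\mathcal Y$, which matters because they may leave this set when $\gamma>1$. Since $\tilde u^k-u^k=(u^{k+1}-u^k)/\gamma\to0$, the stopping test $\|u^k-\tilde u^k\|_F<\varepsilon$ of Ref. [3] is met after finitely many steps.

**Remark 2** The quantity $\|(x,y-Bx)\|_{\mathcal V}$ equals the $H$-norm of $(x,y)$ used in Ref. [3]. In our coordinates it has no cross term, and the reflection replaces the estimates made in that norm.

## 4 Numerical Examples

The three examples below can be checked by hand. They concern the hypotheses of Theorem 1 and play no part in its proof.

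**Example 1** Condition (7) allows $s<1$. Put $\alpha=\|X_e\Lambda_e\|_2$ and $\beta=\|X_e\|_2$. Then

$$\|Bx\|^2\le s^{-1}(\alpha\|M\|_F+\beta\|K\|_F)^2+t_1^{-1}\|M\|_F^2+t_2^{-1}\|K\|_F^2 .$$

By the Cauchy–Schwarz inequality, condition (7) holds whenever $r_1t_1>1$, $r_2t_2>1$ and

$$s>\frac{\alpha^2}{r_1-t_1^{-1}}+\frac{\beta^2}{r_2-t_2^{-1}} .$$

The spring-mass test of Ref. [3], taken with its exact eigenpairs, has $\alpha=\beta=1$, $r_1>19.5$, $r_2=23$ and $t_1=t_2=1.001$. The right-hand side is then less than $1/18.5+1/22<0.1$. So the value $s=0.11$ used there satisfies condition (7), although it violates condition (6).

**Example 2** It is suggested in Ref. [3, Section 4] that $s>0$ suffices, but some lower bound on $s$ is needed. Take $n=m=1$ and $M_a=K_a=X_e=\Lambda_e=1$, so that $((1,1),0)\in\Omega^*$. Choose $r_1=r_2=4$, $t_1=t_2=2$, $\gamma=1$ and $s=1/3$. Every inequality in condition (6) holds except $s>1$. Algorithm 1 leaves $\Gamma_1$ and $\Gamma_2$ unchanged, and $(M,K,\Delta)$ can cycle:

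$$(0,2,3)\ \longmapsto\ (2,0,-3)\ \longmapsto\ (0,2,3).$$

**Example 3** The assumption $\Omega^*\ne\emptyset$, made in Ref. [3, Lemma 5], is not automatic. Take

$$X_e=\begin{pmatrix}1\\-1\\0\end{pmatrix},\quad\Lambda_e=1,\quad M_a=\operatorname{diag}(0,0,1),\quad K_a=\begin{pmatrix}2&0&1\\0&2&1\\1&1&2\end{pmatrix}.$$

Let $x=(M,K)$ be feasible for problem (1). The sparsity of $M$ gives $MX_e=0$, so $KX_e=0$. Together with $K_{12}=0$, this forces $K_{11}=K_{22}=0$. Since $K\in\mathbb S_+$, it follows that $K=\operatorname{diag}(0,0,\kappa)$.

Now take $z=(M,2ww^{\rm T})$ with $w=(\varepsilon,\varepsilon,1)^{\rm T}$. Then

$$\langle a-x,z-x\rangle=(\kappa-2)^2+8\varepsilon+8\varepsilon^2,\qquad B(z-x)=O(\varepsilon^2).$$

Whatever $y$ is, the inequality in (3) fails for small $\varepsilon>0$. Hence $\Omega^*=\emptyset$.

## 5 Conclusions

Under the parameter condition (7), which contains that of Dai and Wang, one step of the proximal point-like method is a projection onto a fixed cone followed by a linear update. The method therefore averages the identity with a nonexpansive map built from one reflection, and the fixed points of this map are the solutions of the MLVI. When a solution exists and $0<\gamma<2$, strict convexity of the Euclidean ball gives convergence of the matrices and the multipliers from every starting point.

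## References

[1] FRISWELL M I, MOTTERSHEAD J E. Finite element model updating in structural dynamics[M]. Dordrecht: Kluwer Academic Publishers, 1995.

[2] YUAN Q. Proximal-point method for finite element model updating problem[J]. Mechanical Systems and Signal Processing, 2013, 34: 47-56.

[3] DAI H, WANG K. Proximal point-like method for updating simultaneously mass and stiffness matrices of finite element model[J]. Transactions of Nanjing University of Aeronautics and Astronautics, 2020, 37(1): 1-12.

[4] CHAMBOLLE A, POCK T. A first-order primal-dual algorithm for convex problems with applications to imaging[J]. Journal of Mathematical Imaging and Vision, 2011, 40: 120-145.

[5] HE B S, YUAN X M. Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective[J]. SIAM Journal on Imaging Sciences, 2012, 5(1): 119-149.

[6] GU G Y, HE B S, YUAN X M. Customized proximal point algorithms for linearly constrained convex minimization and saddle-point problems: A unified approach[J]. Computational Optimization and Applications, 2014, 59: 135-161.

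[7] CONDAT L. A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms[J]. Journal of Optimization Theory and Applications, 2013, 158: 460-479.

[8] BREDIES K, CHENCHENE E, LORENZ D A, NALDI E. Degenerate preconditioned proximal point algorithms[J]. SIAM Journal on Optimization, 2022, 32(3): 2376-2401.

[9] O'CONNOR D, VANDENBERGHE L. On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting[J]. Mathematical Programming, 2020, 179: 85-108.

[10] MOURSI W M, ZINCHENKO Y. A note on the equivalence of operator splitting methods[EB/OL]. arXiv:1806.03353, 2018.

[11] ESSER E, ZHANG X, CHAN T F. A general framework for a class of first order primal-dual algorithms for convex optimization in imaging science[J]. SIAM Journal on Imaging Sciences, 2010, 3(4): 1015-1046.

[12] KRASNOSEL'SKII M A. Two remarks on the method of successive approximations[J]. Uspekhi Matematicheskikh Nauk, 1955, 10(1): 123-127.

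[13] SCHAEFER H. Über die Methode sukzessiver Approximationen[J]. Jahresbericht der Deutschen Mathematiker-Vereinigung, 1957, 59: 131-140.

[14] EDELSTEIN M. A remark on a theorem of M. A. Krasnoselski[J]. American Mathematical Monthly, 1966, 73: 509-510.
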